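# Beyond the $N^{3/4}$ Parallelism Barrier in Decentralized Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $N$ stochastic gradients can be spread over only so many machines before the statistical rate $1/\sqrt N$ is lost. For smooth convex objectives on a network with spectral gap $\rho$, this limit was raised to $\rho\sqrt N$ by Eisen, Dorfman and Levy, and then to $\tilde O(\sqrt\rho\,N^{3/4})$ by Kluger, Attia and Koren. The latter bound is optimal when the objective may be equally curved in every direction. We introduce *Dilated Anytime SGD*, which exceeds it under any polynomial decay of the curvature. If the objective is smooth with respect to an unknown matrix with eigenvalues $O(j^{-a})$, the method supports $\tilde O(\sqrt\rho\,N^{(3+a)/(4+a)})$ machines. This holds in every dimension, for arbitrarily heterogeneous data, and without continuity of the Hessian. Linear prediction with a smooth convex loss and bounded features always has $a=1$, which gives $\tilde O(\sqrt\rho\,N^{4/5})$.

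## 1. Introduction

Distributed training saves time by processing many samples at once. With $M$ machines, $N$ samples are consumed in $T=N/M$ rounds. Fewer rounds also mean fewer opportunities to update the model, so the error eventually grows with $M$. In a decentralized system this happens sooner, because machines talk only to their neighbors and information needs several rounds to cross the network.

Eisen et al. (2025) studied this trade-off in stochastic convex optimization (SCO). Let $L$ be the smoothness, $D$ the initial distance to a minimizer, $\sigma^2$ the noise variance and $\zeta^2$ the data heterogeneity. Their main theorem bounds the excess loss of Decentralized Anytime SGD (DAT-SGD) by

$$
O\left(\frac{\sigma D}{\sqrt{MT}}+\frac{D^{3/2}\sqrt{L(\sigma+\zeta)}}{\rho T}+\frac{LD^2}{T}\right),
$$

which permits $M=O(\rho\sqrt N)$. Kluger et al. (2026) replaced the last two terms by $\tilde O(LD^2/\rho T^2)$, which permits $M=\tilde O(\sqrt\rho N^{3/4})$. They also proved a nearly matching lower bound for linear-span methods.

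These bounds describe curvature by a single number. In common learning problems, however, only a few directions can have curvature close to $L$. For logistic regression with unit-norm features, one matrix of trace $1/4$ dominates all the Hessians, whatever the dimension. We ask whether this lets us use more machines, when that matrix is unknown and only noisy gradients are available.

We show that it does. If the dominating matrix has eigenvalues at most $Lj^{-a}$, our method attains

$$
O\left(\frac{\sigma D}{\sqrt{MT}}+LD^2\Big(\frac{\Delta}{T}\Big)^{2+a/2}\right),
$$

where $\Delta=O(\rho^{-1/2}\log M)$ is the diameter of the network. Every problem covered by the two earlier theorems satisfies our assumptions with $a=0$, and there we recover the best known rate. For every $a>0$ we obtain a polynomial improvement, including on the complete graph. Table 1 compares the resulting bounds. We do not show that the new exponent is optimal, and Section 4.2 states the remaining gap.

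**Table 1: Parallelism bounds.** Orders of the number of machines for which the rate $O(1/\sqrt N)$ is guaranteed, omitting logarithms.

| Topology | Eisen et al. | Kluger et al. | This work, $a=1$ | This work, any $a\ge0$ |
|---|---|---|---|---|
| Ring | $N^{1/6}$ | $N^{3/8}$ | $N^{2/5}$ | $N^{(3+a)/(8+2a)}$ |
| Torus | $N^{1/4}$ | $N^{1/2}$ | $N^{8/15}$ | $N^{(6+2a)/(12+3a)}$ |
| Complete | $N^{1/2}$ | $N^{3/4}$ | $N^{4/5}$ | $N^{(3+a)/(4+a)}$ |
| General | $\rho\sqrt N$ | $\sqrt\rho N^{3/4}$ | $\sqrt\rho N^{4/5}$ | $\sqrt\rho N^{(3+a)/(4+a)}$ |

### 1.1 Related Work

In centralized systems, minibatch SGD supports $O(\sqrt N)$ machines (Dekel et al., 2012), and stochastic acceleration (Lan, 2012) raises this to $O(N^{3/4})$. For decentralized systems, Koloskova et al. (2020) analyzed gossip-based SGD. Eisen et al. (2025) reduced its consensus error with the Anytime averaging of Cutkosky (2019). The closest result to ours is that of Kluger et al. (2026), who accelerate both the optimization and the gossip. Table 2 lists these rates.

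**Table 2: Rounds needed for accuracy $\epsilon$**, with $L=D=1$.

| Reference | Rounds |
|---|---|
| Koloskova et al. (2020) | $O\big(\frac{\sigma^2}{M\epsilon^2}+\frac{\sigma\sqrt\rho+\zeta}{\rho\epsilon^{3/2}}+\frac1{\rho\epsilon}\big)$ |
| Eisen et al. (2025) | $O\big(\frac{\sigma^2}{M\epsilon^2}+\frac{\sqrt\sigma+\sqrt\zeta}{\rho\epsilon}+\frac1\epsilon\big)$ |
| Kluger et al. (2026) | $O\big(\frac{\sigma^2}{M\epsilon^2}\big)+\tilde O\big(\frac1{\sqrt\rho\,\epsilon^{1/2}}\big)$ |
| This work | $O\big(\frac{\sigma^2}{M\epsilon^2}+\frac{\Delta}{\epsilon^{2/(4+a)}}\big)$ |

Spectral decay is known to speed up conjugate gradients on quadratics (Axelsson and Lindskog, 1986). Beyond quadratics, Liu et al. (2023) exploit it by subspace search, and Jiang and Mokhtari (2023) obtain a dimension-dependent quasi-Newton rate faster than $1/n^2$ after $n$ steps. Both use exact gradients and a Lipschitz Hessian. Smoothness with respect to a matrix has also been used to design compressed communication (Safaryan et al., 2021).

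Our method builds on several known ideas:

- Space dilation is due to Shor (1970). Rodomanov and Nesterov (2023) combined it with subgradient steps for deterministic nonsmooth problems.
- The log-determinant potential is familiar from the Online Newton Step (Hazan et al., 2007).
- Extragradient steps at averaged query points appear in Kavis et al. (2019).
- Damping an accelerated step after seeing the gradient follows Carmon et al. (2022).
- Aggregating gradients at one node is a standard reduction (see Scaman et al., 2017).

Our contribution is a dilation rule and an analysis that are compatible with both acceleration and the statistical rate.

## 2. Problem Setup and Background

The goal is to minimize a differentiable convex function

$$
f(x)=\frac1M\sum_{i=1}^Mf_i(x),\qquad f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z),\qquad x\in\mathbb R^d,
$$

where only machine $i$ can sample from $\mathcal D_i$. We take the initial point to be $0$, fix a minimizer $x^*$ with $\|x^*\|\le D$, and write $F=f-f(x^*)$.

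For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The positive part of a symmetric matrix $Z$ is $Z_+$.

**Assumption 2.1 (Smoothness with decay exponent $a\ge0$).** There is a matrix $H\succeq0$, whose $j$-th largest eigenvalue satisfies $\lambda_j(H)\le Lj^{-a}$ for all $j$, such that for all $x,y$,

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(y-x)^\top H(y-x).
$$

**Assumption 2.2 (Bounded noise variance).** Samples are independent. For all $i$ and $x$, the vector $\nabla f_i(x,z)$ has mean $\nabla f_i(x)$ and satisfies $\mathbb E\|\nabla f_i(x,z)-\nabla f_i(x)\|^2\le\sigma^2$.

The algorithm knows $L,a,\sigma,D$ and $T$, but not $H$. No bound on heterogeneity is needed.

With $a=0$ and $H=LI$, Assumption 2.1 is ordinary smoothness. For an example with $a=1$, let $f(x)=\mathbb E\,\ell_z(\langle\varphi_z,x\rangle)$, where each $\ell_z$ is convex and $1$-smooth and $\mathbb E\|\varphi_z\|^2\le L$. The matrix $H=\mathbb E\,\varphi_z\varphi_z^\top$ satisfies the inequality, and $\lambda_j(H)\le\operatorname{tr}(H)/j\le L/j$. The logistic, Huber and smoothed hinge losses are also Lipschitz, so they satisfy Assumption 2.2 when the features are bounded.

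**Decentralized training.** The $M\ge2$ machines communicate through a symmetric doubly stochastic matrix $P$. Its spectral gap $\rho>0$ is one minus the second largest modulus of an eigenvalue. The positive entries of $P$ define a connected graph, whose diameter satisfies $\Delta=O(\rho^{-1/2}\log M)$ by Lemma C.3.

In one round, each machine $i$ computes at most one stochastic gradient, submits one vector $v_i\in\mathbb R^d$, and receives $\sum_jP_{ij}v_j$.

Unlike the methods of Eisen et al. and Kluger et al., ours designates one machine as a root. We assume that each machine knows $M$, $\Delta$, its row of $P$, and the distances from itself and its neighbors to the root.

### 2.1 Parallelism Bounds

We charge $N=MT$ samples for $T$ rounds, whether or not a machine uses its sample in each round. A *parallelism bound* is a range of $M$ in which the expected excess loss is $O(1/\sqrt N)$, with $L,a,\sigma,D$ held fixed.

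In $3\Delta$ rounds, the network can give the root an unbiased estimate of $\nabla f$ with variance at most $s^2=\sigma^2/(M\Delta)$ (Lemma C.2). We call this an *oracle call*. There is time for $n=\Theta(T/\Delta)$ calls, and $s/\sqrt n=\Theta(\sigma/\sqrt N)$. A sequential error bound of order $s/\sqrt n+n^{-\kappa}$ therefore gives the parallelism bound $N^{1-1/(2\kappa)}/\Delta$. Accelerated SGD has $\kappa=2$, and our task is to increase $\kappa$ while keeping the noise term.

## 3. The Pitfall of a Fixed Metric

This section is motivation and is not used in the proofs.

The step size of accelerated SGD is limited by the largest eigenvalue of $H$. Even if $H$ were known, preconditioning would not by itself improve the guarantee. It replaces $LD^2$ by $x^{*\top}Hx^*$, which can equal $LD^2$. Restarts need not reduce this quantity, since $H$ bounds the curvature only from above.

The ellipsoid method suggests changing the metric gradually. Convexity gives $\langle\nabla f(y),y-x^*\rangle\ge0$. A gradient step gains a multiple of this quantity, while dilating the metric along the gradient costs a multiple of its square. A sufficiently slow dilation is therefore paid for by the step.

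Noise creates two difficulties. First, the square of a noisy gradient is biased, so the metric would also be dilated along noise directions, where nothing pays for it. We avoid this by multiplying two independent estimates. Second, dilation needs normalized gradients, and normalizing an estimate by its own length can change its mean direction. We take the normalization from further independent estimates.

## 4. Dilated Anytime SGD

Section 4.1 describes the sequential method, Section 4.2 runs it on the network, and Section 4.3 outlines the analysis. The algorithms and Proposition 4.1 are stated for $D=1$. The general case follows by applying them to $x\mapsto f(Dx)$, which replaces $(L,s)$ by $(LD^2,sD)$.

### 4.1 Anytime Averaging with Space Dilation

Suppose that each oracle call at a point $y$ returns a fresh unbiased estimate $\hat g$ of $\nabla f(y)$ with variance at most $s^2$. The method keeps an iterate $w$, an average $x$ with total weight $A$, and a positive definite matrix $\Sigma$. Throughout, we fix

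$$
K=256,\qquad R=10^5.
$$

These constants are chosen to simplify the proof and are not optimized.

> **Algorithm 1: One run of Dilated Anytime SGD**
>
> **Input:** number of iterations $n$ and curvature level $\lambda>0$.
>
> Set $\gamma=n^{-1/2}$, $\beta=\gamma/(8R)$ and $\Lambda=6K\lambda+48sn^{3/2}$. Initialize $x=w=0$, $A=0$ and $\Sigma=I$.
>
> Repeat the following steps $n$ times, and return $x$.
>
> 1. **Scale.** Let $S=\Sigma^{1/2}$, and let $\alpha>0$ solve $\Lambda\alpha^2=A+\alpha$. A *scaled estimate* is the vector $(\alpha/\gamma)S\hat g$ obtained from a fresh oracle call. Define
> $$w(u)=w-K\gamma Su,\qquad y(u)=\frac{Ax+\alpha w(u)}{A+\alpha}.$$
> 2. **Choose the query point.** Draw a scaled estimate $\hat h_0$ at $y(0)$. Set $u^0=0$ and $u^1=\hat h_0/\max\{1,\|\hat h_0\|\}$. Choose $u\in\{u^0,u^1\}$ by a fair coin, and set $y=y(u)$.
> 3. **Normalize.** Let $o=S^{-1}(w-y)$ and define the norm $|h|_o=\max\{\|h\|,|\langle h,o\rangle|/R\}$. Draw scaled estimates $\hat h_1,\dots,\hat h_4$ at $y$, and set
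> $$\theta=\frac1{\max\{1,|\hat h_1|_o,|\hat h_2|_o\}},\qquad p=\theta\hat h_3,\qquad q=\theta\hat h_4.$$
> 4. **Update.** Let $U=\frac\beta2(pq^\top+qp^\top)$ if $\beta\|p\|\|q\|\le\frac12$, and $U=0$ otherwise. The next state is
> $$w^+=w-(\gamma+\beta\langle q,o\rangle)Sp,\qquad \Sigma^+=S(I-U)S,$$
> $$A^+=A+\frac{\theta\alpha}2,\qquad x^+=\frac{(1-\theta)Ax+\theta(A+\alpha/2)y}{A^+}.$$

Since $\|U\|\le1/2$, the matrix $\Sigma$ stays positive definite. The square root is only notation, as every step can be computed from products with $\Sigma$. Moreover, $\Sigma-I$ has rank at most $2n$, so an iteration takes $O(nd)$ arithmetic operations.

The guarantee depends on the effective number of eigenvalues above $\lambda$,

$$
m(\lambda)=\sum_{j:\,\lambda_j(H)>\lambda}\log\frac{\lambda_j(H)}{\lambda}.
$$

**Proposition 4.1.** *Under Assumption 2.1, suppose that $\|x^*\|\le1$ and $m(\lambda)\le\sqrt n/R^2$. Algorithm 1 makes $5n$ oracle calls. With probability at least $10^{-3}$, its output satisfies $\|x\|\le2R$ and*

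$$
F(x)\le C\left(\frac{s}{\sqrt n}+\frac{\lambda}{n^2}\right),
$$

*where $C$ is an absolute constant.*

This is the rate of accelerated SGD with $\lambda$ in place of $L$. The proof is in Appendix A.

### 4.2 Extension to the Decentralized Setup

To obtain a bound in expectation, we combine independent runs of increasing length. The procedure $\mathrm{Merge}(x,x',k)$ of Lemma C.1 bisects the segment $[x,x']$ with at most $2k$ oracle calls. In expectation, its output is almost as good as the better endpoint.

> **Algorithm 2: Decentralized Dilated Anytime SGD**
>
> The root executes the following, making each oracle call by gossip as in Lemma C.2.
>
> Set $n=\lfloor T/(64\Delta)\rfloor$, $s=\sigma/\sqrt{M\Delta}$ and $\hat x=0$. For $k=n,n-1,\dots,1$:
>
> 1. Run Algorithm 1 with $n_k=\lceil n/k^2\rceil$ iterations and $\lambda=L\big((1+a)R^2/\sqrt{n_k}\big)^a$. Call the output $x$.
> 2. If $\|x\|>2R$, replace $x$ by $0$.
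> 3. Set $\hat x\leftarrow\mathrm{Merge}(\hat x,x,n_k)$.
>
> Broadcast $\hat x$. If $n=0$, every machine outputs $0$ without communicating.

Our main result is the following. It is proved in Appendix B.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for every $T\ge1$, Algorithm 2 uses at most $T$ rounds and leaves all machines with a common point $\hat x$ such that*

$$
\mathbb E[f(\hat x)-f(x^*)]\le C_a\left(\frac{\sigma D}{\sqrt{MT}}+LD^2\Big(\frac\Delta T\Big)^{2+a/2}\right),
$$

*where $C_a$ depends only on $a$.*

**Corollary 4.3.** *For fixed $L,a,\sigma,D$, the expected excess loss at every machine is $O(1/\sqrt N)$ whenever*

$$
M\Delta\le N^{(3+a)/(4+a)}.
$$

*In particular, this rate holds for $M=O\big(\sqrt\rho\,N^{(3+a)/(4+a)}/\log N\big)$.*

**Transient iteration complexity.** The statistical term dominates after $O(\Delta(M\Delta)^{1/(3+a)})$ rounds. On a ring with $a=1$ this is $O(M^{3/2})$. The bounds of Eisen et al. and Kluger et al. give $O(M^5)$ and $\tilde O(M^{5/3})$, respectively.

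**The remaining gap.** Theorem 2 of Kluger et al. (2026) concerns the path on $M\ge6$ nodes. For all $L',D>0$ and $T\ge1$, it provides convex $L'$-smooth local functions in dimension $\Theta(1+\sqrt\rho T)$, with $\|x^*\|\le D$. On these functions, the averaged output of every deterministic linear-span method after $T$ rounds has error $\Omega(L'D^2\min\{1,1/\rho T^2\})$.

Take $L'$ to be a small multiple of $L(1+\sqrt\rho T)^{-a}$. Then Assumption 2.1 holds with $H=L'I$, and the lower bound becomes $\Omega(LD^2(1+\sqrt\rho T)^{-2-a})$. Such methods therefore cannot support more than $O(\sqrt\rho N^{(3+2a)/(4+2a)})$ machines. For $a=1$ this exponent is $5/6$, while we attain $4/5$.

### 4.3 Proof Sketch

We track the usual potential of an accelerated method, measured in the current metric:

$$
\Phi=AF(x)+\tfrac12(w-x^*)^\top\Sigma^{-1}(w-x^*).
$$

The gradient step pays for the dilation, so $\Phi$ grows by only $O(1/n)$ per iteration in expectation. It remains to show that $A$ reaches order $n^2/\Lambda$. This happens if the damping factors $\theta$ have a constant average.

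Up to noise, a damped iteration falls into one of three cases.

1. The gradient has a large component along $w-y$. The update of $w$ then decreases $\Phi$.
2. The gradients at the two possible query points are aligned. The extragradient step then decreases $\Phi$.
3. The two gradients are large and not aligned. Since the points are close, one gradient must overlap with a direction of high curvature. Dilating along it decreases a log-determinant potential by order $n^{-1/2}$.

The first two cases cannot account for nearly all iterations, because $\Phi\ge0$. The log-determinant potential starts at $m(\lambda)$, so the third case accounts for about $m(\lambda)\sqrt n$ iterations. The hypothesis of Proposition 4.1 makes this a small fraction of $n$.

## 5. Conclusion and Future Work

Any polynomial decay of the curvature lets decentralized SCO use polynomially more than $\sqrt\rho N^{3/4}$ machines. The gain needs only unbiased gradients with bounded variance, and it is unaffected by heterogeneity or dimension.

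The main open question is whether the exponent $2+a/2$ can be raised to $2+a$ while keeping the statistical rate. Our constants are large and we report no experiments, so a practical variant is a separate problem. It would also be useful to remove the designated root.

## Appendix A. Dilated Anytime SGD Analysis

We work under the hypotheses of Proposition 4.1. A subscript $t$ refers to the state after $t$ iterations, or to the iteration that starts from it.

Let $B=(H/\lambda-I)_+$, so that $H\preceq\lambda(I+B)$. We use three nonnegative potentials:

$$
\Phi=AF(x)+\tfrac12\|S^{-1}(w-x^*)\|^2,\qquad
\Psi=\log\det(I+B^{1/2}\Sigma B^{1/2}),\qquad
\Gamma=\|(\Sigma-I)_+\|_{\rm F}^2.
$$

Initially $\Phi_0\le1/2$, $\Psi_0=m(\lambda)$ and $\Gamma_0=0$.

Call a state *good* if $\Phi\le R^2/2$ and $\Sigma\preceq2I$. Let $\tau$ be the index of the first state that is not good, or $n$ if all states are good.

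### A.1 Weights and Moments

**Lemma A.1.** *We have $\alpha_t\le n/\Lambda$ for all $t<n$, and $\sqrt{\Lambda A_n}\ge\frac14\sum_{t<n}\theta_t$.*

*Proof.* Put $\chi=\sqrt{\Lambda A}$. Then $\Lambda\alpha=(1+\sqrt{1+4\chi^2})/2$ lies in $[\chi+\frac12,\chi+1]$. Since $(\chi^+)^2=\chi^2+\theta\Lambda\alpha/2$ and $0<\theta\le1$, we get

$$
\chi+\theta/4\le\chi^+\le\chi+1.
$$

Both claims follow from $\chi_0=0$. ∎

In Lemmas A.2–A.6, we fix an iteration $t<\tau$ and condition on the history before it.

Every iterate $w$ so far is within $\sqrt2R$ of $x^*$. Hence every point $w(u)$ with $\|u\|\le1$ is within $\sqrt2(R+K)\le1.5R$ of $x^*$. The points $x$, $y$ and $x^+$ are convex combinations of such points and $0$, so they are also within $1.5R$ of $x^*$. In particular, $\|w-y\|\le3R$.

Let $h=(\alpha/\gamma)S\nabla f(y)$. A scaled estimate at $y$ satisfies $|\hat h-h|_o\le3(\alpha/\gamma)\|\hat g-\nabla f(y)\|$. By Lemma A.1 and the choice of $\Lambda$,

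$$
\mathbb E\big[|\hat h-h|_o^2\mid u\big]\le\frac{9n^3s^2}{\Lambda^2}\le\frac1{16^2}.\tag{1}
$$

The same argument bounds the error of $\hat h_0$ at $y(0)$.

Write $\mathbb E_u$ for expectation conditional on step 2 of the iteration. Define

$$
G=\max\{1,|h|_o\},\qquad c=\frac hG,\qquad b=\langle c,o\rangle,\qquad
\mu_1=\mathbb E_u[\theta G],\qquad\mu_2=\mathbb E_u[(\theta G)^2].
$$

Note that $\|c\|\le1$ and $|b|\le R$. Given step 2 and $\theta$, the vectors $p$ and $q$ are independent, and each has mean $\theta Gc$. Finally, put

$$
W=|p|_o^2(1+|q|_o)^2,\qquad\omega=\beta\|p\|\|q\|,
$$

so that $\|U\|\le\|U\|_{\rm F}\le\omega\le\beta\sqrt W$.

**Lemma A.2.** *We have $\mu_1,\mu_2\in[\frac12,2]$ and $\mathbb E_uW\le6$. For every symmetric matrix $Z$ determined before step 3,*

$$
\big|\mathbb E_u\langle Z,U\rangle-\beta\mu_2\,c^\top Zc\big|\le12\beta^2\|Z\|.\tag{2}
$$

*Proof.* Let $e_j=|\hat h_j-h|_o$ for $j=1,\dots,4$. The triangle inequality gives $1/\theta\le G+e_1+e_2$ and $G\le1/\theta+\min\{e_1,e_2\}$. Since $G\ge1\ge\theta$,

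$$
\frac1{1+e_1+e_2}\le\theta G\le1+\sqrt{e_1e_2}.
$$

Jensen's inequality and (1) give $\mu_1\ge8/9$. Independence and Minkowski's inequality give $(\mathbb E_u(\theta G)^4)^{1/4}\le17/16$. These imply the bounds on $\mu_1$ and $\mu_2$.

Next, $|p|_o\le\theta G+e_3$ and $|q|_o\le\theta G+e_4$. Conditioning on $\theta$ and then using Cauchy–Schwarz,

$$
\mathbb E_uW\le\mathbb E_u\Big[\big(\theta G+\tfrac1{16}\big)^2\big(\theta G+\tfrac{17}{16}\big)^2\Big]\le\Big(\frac98\Big)^2\Big(\frac{17}8\Big)^2<6.
$$

The quantity $\langle Z,U\rangle$ equals $\beta p^\top Zq$ unless $\omega>1/2$. In that case they differ by at most $\|Z\|\omega\le2\|Z\|\omega^2$. Now (2) follows from $\mathbb E_u[p^\top Zq]=\mu_2c^\top Zc$ and $\mathbb E_u\omega^2\le6\beta^2$. ∎

### A.2 One-Step Bounds

The first bound shows that the gradient step pays for the dilation.

**Lemma A.3.** *We have*

$$
\mathbb E_u\Phi^+-\Phi\le8\gamma^2-K\gamma^2\mu_1\langle c,u\rangle-\frac\beta4b^2.
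$$

*Proof.* Let $v=S^{-1}(w-x^*)$, so $\|v\|\le R$. Define

$$
\pi=\langle c,v\rangle-b=\frac{\alpha}{\gamma G}\langle\nabla f(y),y-x^*\rangle.
$$

Convexity gives $\pi\ge0$, and the first expression gives $\pi\le2R$.

*The function value.* We use convexity and the identity $A(y-x)=\alpha(w(u)-y)$:

$$
\begin{aligned}
A^+F(x^+)-AF(x)&\le\theta A\,(F(y)-F(x))+\tfrac12\theta\alpha F(y)\\
&\le\theta\alpha\langle\nabla f(y),w(u)-y\rangle+\tfrac12\theta\alpha\langle\nabla f(y),y-x^*\rangle\\
&=\gamma\theta G\,\big(b-K\gamma\langle c,u\rangle+\pi/2\big).
\end{aligned}\tag{3}
$$

*The distance.* Let $r=(\gamma+\beta\langle q,o\rangle)p$, so $\|r\|\le\gamma\sqrt W$. The new squared distance is $(v-r)^\top(I-U)^{-1}(v-r)$. Since $\|U\|\le\min\{\omega,1/2\}$,

$$
(I-U)^{-1}\preceq I+U+2\omega^2I,\qquad\|(I-U)^{-1}-I\|\le2\omega,\qquad\|(I-U)^{-1}\|\le2.
$$

Applying these to the three terms of the expansion gives

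$$
(v-r)^\top(I-U)^{-1}(v-r)\le\|v\|^2+v^\top Uv-2\langle r,v\rangle+2(\omega R+\|r\|)^2.
$$

We have $\omega R+\|r\|\le\frac98\gamma\sqrt W$ and $\mathbb E_u\langle r,v\rangle=(\gamma\mu_1+\beta\mu_2b)(\pi+b)$. By (2) with $Z=vv^\top$,

$$
\mathbb E_u[v^\top Uv]\le\beta\mu_2(\pi+b)^2+\tfrac3{16}\gamma^2.
$$

The expected change in half the squared distance is therefore at most

$$
-\gamma\mu_1(\pi+b)+\frac{\beta\mu_2}2(\pi^2-b^2)+8\gamma^2.\tag{4}
$$

*Combining the two.* Add (4) to the expectation of (3). The terms linear in $b$ cancel. The terms containing $\pi$ have a nonpositive sum, because

$$
\frac{\beta\mu_2}2\pi^2\le2\beta R\pi=\frac{\gamma\pi}4\le\frac{\gamma\mu_1\pi}2.
$$

The claim follows from $\mu_2\ge1/2$. ∎

To measure overlap with the directions that still have high curvature, define

$$
Q=I-(I+SBS)^{-1}=SB^{1/2}(I+B^{1/2}\Sigma B^{1/2})^{-1}B^{1/2}S.
$$

It satisfies $0\preceq Q\prec I$.

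**Lemma A.4.** *We have*

$$
\mathbb E_u\Psi^+-\Psi\le-\frac\beta2c^\top Qc+12\beta^2,\qquad\mathbb E_u\Gamma^+-\Gamma\le72\beta^2.
$$

*Proof.* Since $\Sigma^+-\Sigma=-SUS$, concavity of $\log\det$ gives $\Psi^+-\Psi\le-\langle Q,U\rangle$. The first claim follows from (2).

The potential $\Gamma$ is the squared Frobenius distance from $\Sigma$ to $\{Y:Y\preceq I\}$, and the nearest point is $\Sigma-(\Sigma-I)_+$. Measuring the distance from $\Sigma^+$ to this same point,

$$
\Gamma^+\le\|(\Sigma-I)_+-SUS\|_{\rm F}^2\le\Gamma-2\langle Z,U\rangle+4\omega^2,\qquad Z=S(\Sigma-I)_+S.
$$

Here $0\preceq Z\preceq2I$. By Lemma A.2, the expected increase is at most $48\beta^2+24\beta^2$. ∎

### A.3 Bounding the Number of Damped Steps

Define

$$
X=\frac1G+\frac{b^2}{R^2}+6\,c^\top Qc.
$$

Superscripts $0$ and $1$ denote the values of $y,h,G,c,X,\mu_1$ for the choices $u=u^0$ and $u=u^1$.

**Lemma A.5.** *If $X^0+X^1<1$, then $G^\iota=\|h^\iota\|>1$ for $\iota\in\{0,1\}$, and $\langle c^0,c^1\rangle\ge1/2$.*

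*Proof.* If $G=1$ or $G=|\langle h,o\rangle|/R$, then $X\ge1$. This proves the first claim, and shows that $c^0$ and $c^1$ are unit vectors.

Suppose that $\langle c^0,c^1\rangle<1/2$. Put $\delta=h^0-h^1$ and $\bar G=\max\{G^0,G^1\}$. Then

$$
\|\delta\|^2\ge(G^0)^2+(G^1)^2-G^0G^1\ge\tfrac34\bar G^2\ge\tfrac34.
$$

The convex function $\xi\mapsto f(S\xi)$ satisfies the inequality of Assumption 2.1 with the matrix

$$
SHS\preceq\lambda(\Sigma+SBS)\preceq2\lambda(I-Q)^{-1}.
$$

A convex $1$-smooth function $g$ satisfies $\|\nabla g(\xi)-\nabla g(\xi')\|^2\le\langle\nabla g(\xi)-\nabla g(\xi'),\xi-\xi'\rangle$ (Nesterov, 2004, Theorem 2.1.5). After a linear change of variables, this gives

$$
\frac{\gamma^2}{2\lambda\alpha^2}\,\delta^\top(I-Q)\delta\le\frac\gamma\alpha\big\langle\delta,S^{-1}(y^0-y^1)\big\rangle.
$$

Since $S^{-1}(y^0-y^1)=K\gamma u^1/(\Lambda\alpha)$ and $\|u^1\|\le1$,

$$
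\delta^\top(I-Q)\delta\le\frac{2K\lambda}\Lambda\|\delta\|\le\frac13\|\delta\|\le\frac12\|\delta\|^2.
$$

It follows that

$$
\tfrac38\bar G^2\le\delta^\top Q\delta\le2\bar G^2\big(\langle c^0,Qc^0\rangle+\langle c^1,Qc^1\rangle\big).
$$

Thus $X^0+X^1\ge6\cdot\frac3{16}>1$, a contradiction. ∎

**Lemma A.6.** *Taking expectation over the whole iteration,*

$$
\mathbb E\Phi^+-\Phi\le K\gamma^2\Big(-\frac1{32}+6\,\mathbb E\theta+18\,\mathbb E[c^\top Qc]\Big).
$$

*Proof.* Let $e_0=\|\hat h_0-h^0\|$, so $\mathbb Ee_0\le1/16$.

If $X^0+X^1<1$, Lemma A.5 shows that $c^0$ is the Euclidean projection of $h^0$ onto the unit ball. As $u^1$ is the projection of $\hat h_0$, we have $\|u^1-c^0\|\le e_0$, and so $\langle c^1,u^1\rangle\ge\frac12-e_0$. Otherwise, we use $\langle c^1,u^1\rangle\ge-1$. In both cases,

$$
\mu_1^1\langle c^1,u^1\rangle\ge\tfrac14-2e_0-3(X^0+X^1).
$$

The coin is fair and $u^0=0$, so $\mathbb E[\mu_1\langle c,u\rangle]\ge\frac1{16}-3\,\mathbb EX$. Substituting into Lemma A.3 and using $8=K/32$,

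$$
\mathbb E\Phi^+-\Phi\le K\gamma^2\Big(-\frac1{32}+3\,\mathbb EX\Big)-\frac\beta4\mathbb Eb^2.
$$

Since $R\ge96K$, we have $3K\gamma^2/R^2\le\beta/4$, so the terms in $b^2$ have a nonpositive sum. Finally, $1/G\le2\,\mathbb E_u\theta$ because $\mu_1\ge1/2$. ∎

### A.4 Proof of Proposition 4.1

The event $\{t<\tau\}$ is determined before iteration $t$. We may therefore sum the conditional bounds above over $t<\tau$ and take full expectations. Recall that $n\gamma^2=1$.

**The state stays good.** Lemmas A.3 and A.4 give

$$
\mathbb E\Phi_\tau\le\tfrac12+8+2K<521,\qquad\mathbb E\Gamma_\tau\le72\beta^2n<\frac2{R^2}.
$$

A state that is not good has $\Phi>R^2/2$ or $\Gamma>1$. By Markov's inequality, state $\tau$ fails to be good with probability at most $1044/R^2<10^{-6}$. If it is good, then $\tau=n$. In particular, $\mathbb E\tau\ge(1-10^{-6})n$.

**The total overlap with high curvature is small.** Lemma A.4 and $\Psi_\tau\ge0$ give

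$$
\mathbb E\sum_{t<\tau}c_t^\top Q_tc_t\le\frac{2m(\lambda)}\beta+24\beta n\le\frac{16n}R+\frac{3\sqrt n}R\le\frac{19n}R.
$$

**The weight grows.** Let $J=\sum_{t<\tau}\theta_t$. Lemma A.6 and $\Phi_\tau\ge0$ give

$$
0\le\frac12+\frac Kn\Big(-\frac{\mathbb E\tau}{32}+6\,\mathbb EJ+\frac{342n}R\Big).
$$

Rearranging,

$$
\frac{\mathbb EJ}n\ge\frac16\Big(\frac{1-10^{-6}}{32}-\frac1{512}-\frac{342}{10^5}\Big)>\frac1{250}.
$$

As $J\le n$, the event $J\ge n/500$ has probability at least $1/500$.

With probability at least $1/500-10^{-6}>10^{-3}$, this event occurs and all states are good. Lemma A.1 then gives $A_n\ge n^2/(2000^2\Lambda)$, and hence

$$
F(x_n)\le\frac{R^2}{2A_n}\le2\cdot10^6R^2\Big(\frac{6K\lambda}{n^2}+\frac{48s}{\sqrt n}\Big).
$$

On the same event, $\|x_n\|\le1+1.5R\le2R$. ∎

## Appendix B. Proof of Theorem 4.2

By rescaling, assume $D=1$. Below, $C_a$ depends only on $a$ and may change between lines. Assumption 2.1 gives $F(0)\le L/2$. This proves the theorem when $n=0$, because then $\Delta/T>1/64$. Assume from now on that $n\ge1$.

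**Rounds.** Epoch $k$ makes at most $7n_k$ oracle calls, and $\sum_kn_k\le3n$. Each call takes $3\Delta$ rounds and the final broadcast takes $\Delta$. The total is at most $63n\Delta+\Delta\le T$.

**The spectral condition.** Put $\ell=\sqrt{n_k}/((1+a)R^2)$, so that epoch $k$ uses $\lambda=L\ell^{-a}$. Then

$$
m(\lambda)\le a\sum_{1\le j\le\ell}\log\frac\ell j\le a\int_0^\ell\log\frac\ell t\,dt=a\ell\le\frac{\sqrt{n_k}}{R^2}.
$$

Proposition 4.1 therefore applies. Define $\epsilon(t)=s\,t^{-1/2}+L\,t^{-2-a/2}$. Conditional on the earlier epochs, with probability at least $10^{-3}$, the candidate of epoch $k$ is not replaced by $0$ and satisfies $F(x)\le C_a\epsilon(n_k)$.

**Combining the epochs.** Let $E_k$ be the value of $\mathbb EF(\hat x)$ after epoch $k$, and let $E_{n+1}=F(0)$. All merged points lie in the ball of radius $2R$. By Lemma C.1 and the bound $2^{-t}\le C_at^{-2-a/2}$ for $t\ge1$,

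$$
E_k\le0.999\,E_{k+1}+C_a\epsilon(n_k).
$$

Since $n_k\ge n/k^2$, we have $\epsilon(n_k)\le k^{4+a}\epsilon(n)$. Unrolling the recursion,

$$
E_1\le0.999^n\frac L2+C_a\epsilon(n)\sum_{k\ge1}0.999^{k-1}k^{4+a}\le C_a\epsilon(n).
$$

Substituting $n\ge T/(128\Delta)$ and $s=\sigma/\sqrt{M\Delta}$ completes the proof. ∎

### B.1 Proof of Corollary 4.3

With $T=N/M$, the second term of Theorem 4.2 has order $(M\Delta/N)^{(4+a)/2}$. This is at most $N^{-1/2}$ when $M\Delta\le N^{(3+a)/(4+a)}$. The statement in terms of $\rho$ follows from Lemma C.3 and $M\le N$. For Table 1, use $\Delta=\Theta(M)$ on the ring, $\Delta=\Theta(\sqrt M)$ on the torus, and $\Delta=1$ on the complete graph. ∎

## Appendix C. Technical Lemmas

**Lemma C.1 (Merging two points).** *Let $\|x^*\|\le1$, $\|x\|,\|x'\|\le2R$ and $k\ge1$. There is a procedure $\mathrm{Merge}(x,x',k)$ that makes at most $2k$ oracle calls and returns $x''\in[x,x']$ with*

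$$
\mathbb Ef(x'')\le\min\{f(x),f(x')\}+\frac{10Rs}{\sqrt k}+12LR^2\,2^{-k}.
$$

*Proof.* Let $g(t)=f(x+t(x'-x))$, and start from the interval $[0,1]$. At stage $j=1,\dots,k$, estimate $g'$ at the midpoint by averaging $\lceil k/2^j\rceil$ oracle calls. Keep the closed left half if the estimate is positive, and the closed right half otherwise. Return the point corresponding to the midpoint of the last interval. This uses at most $2k$ calls.

The estimation error $\xi_j$ satisfies $\mathbb E|\xi_j|\le4Rs\sqrt{2^j/k}$. At the midpoint, the derivative of $g$ toward the discarded half is at least $-|\xi_j|$. By convexity, discarding that half raises the minimum of $g$ by at most $2^{-j}|\xi_j|$. The expected total increase is at most

$$
\frac{4Rs}{\sqrt k}\sum_{j\ge1}2^{-j/2}\le\frac{10Rs}{\sqrt k}.
$$

The last interval has length $2^{-k}$. Since $\nabla f$ is $L$-Lipschitz and vanishes at $x^*$, we have $|g'|\le L(2R+1)\cdot4R\le12LR^2$, which gives the last term. ∎

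**Lemma C.2 (An oracle call by gossip).** *The root can send a vector $y$ to all machines in $\Delta$ rounds. In $3\Delta$ rounds, it can obtain an unbiased estimate of $\nabla f(y)$ with variance at most $\sigma^2/(M\Delta)$.*

*Proof.* Let $V_k$ be the set of machines at distance $k$ from the root. For $k\ge1$ and $i\in V_k$, let $\nu_i=\sum_{j\in V_{k-1}}P_{ij}>0$.

*Broadcast.* For $k=1,\dots,\Delta$, the machines in $V_{k-1}$ submit $y$ and all others submit $0$. Each $i\in V_k$ receives $\nu_iy$ and recovers $y$.

*Sampling.* In the next $\Delta$ rounds, each machine $i$ computes $\Delta$ stochastic gradients at $y$. Let $g_i$ be their sum divided by $M\Delta$. By Assumption 2.2, $\sum_ig_i$ has the required mean and variance.

*Collection.* For $k=\Delta,\dots,1$, each $i\in V_k$ submits $g_i/\nu_i$ and all others submit $0$. Each $j\in V_{k-1}$ adds the vector it receives to $g_j$. By symmetry of $P$, the total added is

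$$
\sum_{j\in V_{k-1}}\sum_{i\in V_k}P_{ji}\frac{g_i}{\nu_i}=\sum_{i\in V_k}g_i.
$$

After the last step, the root holds the sum of the original vectors $g_i$. ∎

**Lemma C.3 (Diameter and spectral gap).** *We have $\Delta=O(\rho^{-1/2}\log M)$.*

*Proof.* We recall the standard Chebyshev argument. If $\rho=1$, then $P=\mathbf 1\mathbf 1^\top/M$ and $\Delta=1$.

Otherwise, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put $p_k(t)=\mathcal T_k\big(\frac t{1-\rho}\big)/\mathcal T_k\big(\frac1{1-\rho}\big)$. Then $p_k(1)=1$, and $|p_k(t)|\le2(1+\sqrt\rho)^{-k}$ for $|t|\le1-\rho$.

Hence $\|p_k(P)-\mathbf 1\mathbf 1^\top/M\|<1/M$ for some $k=O(\rho^{-1/2}\log M)$. All entries of $p_k(P)$ are then positive, so any two machines are at distance at most $k$. ∎
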